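# The Best Inner Loop for a Transferred Bang-Bang Policy Is a Delay Timer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of the inner loop when a policy that is optimal for a reduced-order model is deployed on a cascade system. Existing transfer bounds improve as the inner loop tracks its reference more closely. We ask which inner loop actually minimizes the loss, among all causal controllers that see only the reference and the inner state. We answer this for bang-bang policies, nondegenerate diffusions in any dimension, and nonlinear inner plants with a small time constant $\varepsilon$. Controllers that track at the speed of the plant lose $\Theta(\varepsilon^{1/2})$. The least possible loss is of order $\varepsilon^{2/3}$, and a delay timer that ignores short-lived commands attains it. We find the exact leading constant and the exact trade-off with settling time. Compared with retraining on the full state, the best inner loop loses more by a factor of at least $(6/\pi)^{1/3}\approx1.24$, and we characterize equality. A regulation problem solved in closed form illustrates the results.

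## I. Introduction

Reinforcement learning (RL) policies often do not drive actuators directly. They issue a reference, such as an attitude or a valve position, and a low-level controller turns it into inputs. Rabiei, Mishra and Paternain [1] use this cascade structure to shorten training. They learn in a reduced-order model that treats the inner state as an action, and deploy the policy behind a tracking controller. They bound the loss through the contraction rate of that controller and the variation of the reference. Their later work [2] does the same for safety.

Both bounds improve with tracking, and [1] suggests that predicting the reference could help further. However, upper bounds do not identify the best controller, and there are reasons to doubt that it is a tracker. Fast actuators make relay systems chatter [3]. Robot experiments also show that aggressive tracking can widen the sim-to-real gap [4]. This raises two questions. *With the policy frozen, which inner loop loses least? How much is lost because that loop sees the reference and not the outer state?*

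Several lines of work are related. When the state is observed, a small switching cost leads to a hysteresis band whose width follows a cube-root law [5]. General error bounds for vanishing switching costs appear in [6], and asymptotic lower bounds for tracking an observed target in [7]. Switching under partial information has been studied for observations corrupted by Brownian noise [8], [9]. Delay timers and deadbands are both standard in alarm systems, where they are analyzed as given designs [10]. We use two classical ideas about the sign of a Brownian motion: it reveals the age of the current excursion [11], and one can stop when that age reaches a threshold [12]. Comparing two architectures through a universal constant is in the spirit of [13].

In this work we optimize over all causal inner loops, for policies that take two isolated values. Such a policy produces a reference of infinite variation, so bounds of the type in [1], [2] give no information. The main contribution is a lower bound that holds for every inner loop and that a timer matches, constant included. To our knowledge, this optimality result and the factor $(6/\pi)^{1/3}$ are new. The full-state benchmark is a version of the classical cube-root law, and we prove it only to keep the comparison self-contained.

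Section II states the problem and Section III the results. Section IV solves an example. Proofs are in the Appendix.

## II. Problem Statement

We use a continuous-time version of the cascade in [1]. The outer state $S_t\in\mathbb R^n$ and the inner state $X_t\in\mathcal X\subset\mathbb R^m$ obey
$$dS_t=b(S_t,X_t)\,dt+\sigma(S_t)\,dW_t,\qquad \varepsilon\dot X_t=f(X_t,U_t),\quad U_t\in\mathcal U. \tag{1}$$
The sets $\mathcal X$ and $\mathcal U$ are compact, and $W$ is an $n$-dimensional Brownian motion. All actions pass through the inner plant. The reduced-order model drops the second equation and chooses $X_t$ freely. For a reward $r$ and a discount rate $\rho>0$, its value is
$$V(s)=\sup_X\ \mathbb E\Big[\int_0^\infty e^{-\rho t}r(S_t,X_t)\,dt\ \Big|\ S_0=s\Big].$$

**Assumption 1.** The functions $b,\sigma,f,r$ are Lipschitz, $b,\sigma,f$ are bounded, and $\sigma\sigma^\top$ is uniformly positive definite.

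Then $V$ has bounded first and second derivatives (Appendix F) and solves
$$\rho V=\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2V)+\max_{x\in\mathcal X}H(s,x),\qquad H=r+b^\top\nabla V. \tag{2}$$
Let $\Delta(s,x)=\max_{x'}H(s,x')-H(s,x)$ be the rate at which action $x$ loses value. This function is bounded and Lipschitz. The next assumption describes the policies that we consider. Throughout, $i\in\{+1,-1\}$, and $C_b^2$ denotes the bounded functions with two bounded continuous derivatives.

**Assumption 2.** There are distinct points $x_\pm\in\mathcal X$ such that $b(\cdot,x_+)-b(\cdot,x_-)$ and $r(\cdot,x_+)-r(\cdot,x_-)$ belong to $C_b^2$. With $\varphi(s)=H(s,x_+)-H(s,x_-)$, the following hold for some $\delta_0>0$.

- (a) Outside any neighborhood of $\{x_+,x_-\}$, $\Delta(s,\cdot)$ is bounded below by a positive constant, uniformly in $s$.
- (b) $\Delta(s,x)\ge\Delta(s,x_i)$ whenever $\|x-x_i\|\le\delta_0$ and $|\varphi(s)|\le\delta_0$.
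- (c) The switching surface $\Sigma=\{\varphi=0\}$ is nonempty, and $|\varphi|+\|\nabla\varphi\|\ge\delta_0$.

Parts (a) and (b) hold, for example, if $\mathcal X=[x_-,x_+]$, $b$ is affine in $x$, and $r$ is uniformly strongly convex in $x$. This describes an actuator that is inefficient at part load. Part (c) is a transversality condition.

By (a), $\Delta(s,x_i)=(i\varphi(s))^-$, where $y^-=\max(-y,0)$. The optimal reduced-order policy therefore issues the reference
$$X_t^\star=x_{R_t},\qquad R_t=\operatorname{sign}Y_t,\qquad Y_t=\varphi(S_t),$$
with $\operatorname{sign}0=1$. We fix $S_0\notin\Sigma$ and $X_0=X_0^\star$.

A *maneuver to $x_i$* is a trajectory $p$ of $\dot x=f(x,u)$ in $\mathcal X$, of finite duration, from $x_{-i}$ to $x_i$. Define
$$\kappa_i(s)=\inf_p\int\Delta(s,p(\tau))\,d\tau,\qquad \kappa=\tfrac12(\kappa_++\kappa_-),\qquad v=\|\sigma^\top\nabla\varphi\|.$$
Thus $\varepsilon\kappa$ is the average cost of a change of action, and $v$ is the volatility of $Y$.

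**Assumption 3.** The plant $\dot x=f(x,u)$ satisfies the following.

- (a) Each $x_i$ is an equilibrium for some input. For every $\tau>0$, all points of $\mathcal X$ close enough to $x_i$ can be steered to and from $x_i$, inside $\mathcal X$, within time $\tau$.
- (b) For every $\eta>0$ there are maneuvers $p_\pm$ whose costs are within $\eta$ of $\kappa_\pm(s)$ for all $s\in\Sigma$.

The integrator of [1] satisfies this assumption when $\mathcal X=[x_-,x_+]$ and $|u|\le\bar u$. In that case $\kappa(s)=\bar u^{-1}\int_{\mathcal X}\Delta(s,x)\,dx$. For a general plant that admits maneuvers, (b) holds whenever the functions $\Delta(s,\cdot)$, $s\in\Sigma$, are proportional.

We compare two classes of controllers, both required to keep $X$ in $\mathcal X$.

- A *full-state controller* is any causal function of $S$, and hence also of $X$. The best one represents retraining on (1).
- An *inner-loop controller* is any causal function of the reference. Formally, let $\Gamma_t=\int_0^tR_u\,du$, and let $\mathcal G$ be the $\sigma$-field on time and paths generated by $(t,\Gamma_{\cdot\wedge t})$. We require $U$ to be $\mathcal G$-measurable.

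An inner-loop controller knows $X$, since it knows its own inputs. The class contains the laws $U_t=K(X_t^\star,X_t)$ of [1], together with PID controllers, predictors, filters, dwell-time rules and action repetition.

Girsanov's theorem gives each controller $K$ a law $\mathbb P_K$ on the paths of $S$. We write $\mathbb P_R$ for the law of the optimally controlled reduced-order model. The performance degradation is
$$J(K)=V(S_0)-\mathbb E_K\int_0^\infty e^{-\rho t}r(S_t,X_t)\,dt .$$

## III. Transfer Guarantees

Assumptions 1–3 are in force in this section, and all limits are as $\varepsilon\to0$.

We begin with controllers that track at the speed of the plant. Let $a_t$ be the time for which the reference has been constant. A family $K_\varepsilon$ of inner-loop controllers is a *tracker* if, for some $M$ and every reference signal,
$$\|X_t-X_t^\star\|\le Me^{-a_t/(M\varepsilon)}. \tag{3}$$
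This is the pathwise counterpart of the contraction assumed in [1], [2].

**Proposition 1.** Every tracker satisfies $J(K_\varepsilon)=\Theta(\varepsilon^{1/2})$.

*Proof.* See Appendix B.

Near $\Sigma$ the reference changes on all time scales, and a tracker pays for many changes that are soon reversed. A *delay timer* avoids most of them. It holds a target $x_i$ and uses a positive $\mathcal G$-measurable delay $D$. If the reference moves to $x_{-i}$ at time $g$ and stays there for a time $D_g$, the timer changes its target and runs a fixed maneuver to $x_{-i}$. Between maneuvers the plant rests at the target.

To state its loss, let $L$ be the semimartingale local time of $Y$ at zero. For a predictable process $F$, set
$$d\ell_t=\frac{dL_t}{v(S_t)},\qquad \nu(F)=\mathbb E_R\int_0^\infty e^{-\rho t}F_t\,d\ell_t .$$
This defines a finite nonzero measure that does not depend on $\varepsilon$. Let $\hat\kappa$ and $\hat v$ be the conditional expectations of $\kappa(S_t)$ and $v(S_t)$ given $\mathcal G$, under $\nu/\nu(1)$. They are the estimates of $\kappa$ and $v$ that the past reference provides at a time when it changes. We take versions that lie between positive constants, and define
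$$\Phi_\varepsilon(T)=\nu\Big(\min_{0<D\le T}\Big[\frac{\hat vD}{2}+\frac{\varepsilon\hat\kappa}{\sqrt{2\pi D}}\Big]\Big),\qquad D^\star=\Big(\frac{\varepsilon\hat\kappa}{\sqrt{2\pi}\,\hat v}\Big)^{2/3}. \tag{4}$$
Here $D^\star$ is the unconstrained minimizer.

We measure tracking quality by settling time. A family $K_\varepsilon$ has *settling time* $T_\varepsilon$ if $\|X_t-x_i\|=o(1)$ whenever the reference equals $x_i$ on $(t-T_\varepsilon,t)$, uniformly over times and reference signals. The value $T_\varepsilon=\infty$ imposes no restriction.

**Theorem 1.** Let $T_\varepsilon\in(0,\infty]$ satisfy $T_\varepsilon/\varepsilon\to\infty$. Every family of inner-loop controllers with settling time $T_\varepsilon$ satisfies
$$J(K_\varepsilon)\ge(1-o(1))\,\Phi_\varepsilon(T_\varepsilon).$$
A family of delay timers with this settling time and delay $(1-o(1))\min(D^\star,T_\varepsilon)$ attains the bound. In particular,
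$$\inf_{K\ \mathrm{inner\ loop}}J(K)\sim\Big(\frac{27}{16\pi}\Big)^{1/3}\nu\big(\hat\kappa^{2/3}\hat v^{1/3}\big)\,\varepsilon^{2/3}. \tag{5}$$

*Proof.* See Appendix C.

For $\varepsilon\ll T_\varepsilon\ll\varepsilon^{2/3}$, the least loss is asymptotic to $\varepsilon\nu(\kappa)/\sqrt{2\pi T_\varepsilon}$. In this range, halving the settling time multiplies the unavoidable loss by $\sqrt2$, so better tracking forces worse transfer. The theorem also shows that no predictor improves on the timer at leading order.

The reason is that an inner loop receives no new input while the reference is constant. At the start of each excursion of $Y$, it has therefore already fixed the age at which it will follow. Excursions of both signs start at the same rate, so its current position does not affect how often it is challenged. The two terms in (4) are the costs of waiting and of following.

We now turn to the benchmark, which has the form expected from [5].

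**Proposition 2.** The best full-state controller satisfies
$$\inf_{K\ \mathrm{full\ state}}J(K)\sim\Big(\frac9{32}\Big)^{1/3}\nu\big(\kappa^{2/3}v^{1/3}\big)\,\varepsilon^{2/3}. \tag{6}$$

*Proof.* See Appendix D.

The next theorem gives the cost of hiding the outer state from the inner loop.

**Theorem 2.** The ratio of the least inner-loop loss to the least full-state loss converges to a limit
$$\Pi\ge(6/\pi)^{1/3}=1.2407\ldots$$
Equality holds if and only if $(\kappa/v)(S_t)$ agrees $\nu$-almost everywhere with a $\mathcal G$-measurable process. Moreover:

- (a) If $\kappa/v$ is constant on $\Sigma$, equality holds and $D^\star$ is a constant that does not depend on $S_0$.
- (b) If $\kappa/v$ varies on $\Sigma$ by a factor of at most $8$, a timer with constant delay achieves a limiting ratio below $1.4$.

*Proof.* See Appendix E.

Case (a) covers every problem with $n=1$ and a single threshold. For these problems the ratio does not depend on the drift, the noise, the reward, the discount or the inner plant.

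## IV. A Solved Example

### A. Reduced-order model

Consider a regulation task with
$$dS_t=X_t\,dt+\sigma\,dW_t,\qquad \mathcal X=[-1,1],\qquad r(s,x)=-|s|-q(1-x^2),\quad q>0.$$
Let $\beta>0$ solve $\sigma^2\beta^2/2+\beta=\rho$. Substitution in (2) gives
$$V(s)=-\frac{|s|}{\rho}+\frac1{\rho^2}-\frac{e^{-\beta|s|}}{\rho\beta},\qquad \varphi=2V',\qquad \Delta=\tfrac12(|\varphi|-\varphi x)+q(1-x^2).$$
Hence $\Sigma=\{0\}$ and $v(0)=2\sigma\beta/\rho$. The local time of $S$ at zero is $\sigma\ell$. Tanaka's formula for $e^{-\rho t-\beta|S_t|}$ then gives $\nu(1)=e^{-\beta|S_0|}/(\sigma\beta)$.

### B. Full-state system

Let $\varepsilon\dot X=U$ with $|U|\le2$, so that $\kappa(0)=2q/3$. Assumptions 1–3 hold. The proportional loop $U=X^\star-X$ of [1], with gain $1/\varepsilon$, is admissible, and we can compute its leading constant.

Itô's formula for $e^{-\rho t}Y_tX_t$ and $e^{-\rho t}X_t^2$ shows that $|Y|-YX$ and $XR-X^2$ have expected discounted integrals $O(\varepsilon)$. Therefore
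$$J=q\,\mathbb E_K\int_0^\infty e^{-\rho t}(1-X_tR_t)\,dt+O(\varepsilon).$$
On an excursion of sign $i$ starting at $g$, we have $1-X_{g+a}R_{g+a}=(1-iX_g)e^{-a/\varepsilon}$. Apply (7) in the Appendix with $Z_t=e^{-\rho t}(1-iX_t)$ and $D=a$, sum over $i$, and use Lemma 1(d). Ages above any fixed $t_0$ contribute an exponentially small amount, so
$$J\sim2q\,\nu(1)\int_0^\infty\frac{e^{-a/\varepsilon}}{\sqrt{2\pi a}}\,da=q\,\nu(1)\sqrt{2\varepsilon}.$$

### C. Comparison

| Controller | Leading term of $J/\nu(1)$ |
|---|---|
| Proportional inner loop | $\sqrt2\,q\,\varepsilon^{1/2}$ |
| Best inner loop (timer) | $\big(3q^2\sigma\beta/(2\pi\rho)\big)^{1/3}\varepsilon^{2/3}$ |
| Best full-state controller | $\big(q^2\sigma\beta/(4\rho)\big)^{1/3}\varepsilon^{2/3}$ |

The optimal delay is $\big(\varepsilon q\rho/(3\sqrt{2\pi}\,\sigma\beta)\big)^{2/3}$. If $q=0$, the same computation shows that the proportional loop loses only $O(\varepsilon)$. Thus Assumption 2(a) cannot be dropped.

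## V. Conclusion

We determined the asymptotically best inner loop for a transferred two-valued policy. It is a delay timer, and it improves on trackers by an unbounded factor as the plant becomes fast. When $\kappa/v$ is constant on the switching surface, retraining on the full state gains only a further factor $(6/\pi)^{1/3}$. The analysis needs nondegenerate noise and a single action channel, so it does not cover the quadrotor of [1]. Degenerate noise and policies with more than two values remain open.

## Appendix

Constants $c,C>0$ do not depend on $\varepsilon$ or on the controller, and subscripts indicate further dependence. We write $A=(1\pm\eta)B$ for $(1-\eta)B\le A\le(1+\eta)B$. We abbreviate $\mathbb E=\mathbb E_K$ and define $\nu_K$ like $\nu$, with $\mathbb P_K$ in place of $\mathbb P_R$. Assumption 2(c) gives $v\ge c$ on $\{|\varphi|\le\delta_0/2\}$.

An *excursion of sign $i$* is a maximal interval $(g,d)$, with $g>0$, on which $iY>0$. The set of these intervals is $\mathcal E_i$. The *cells of size $\delta$* are the intervals $[\theta_j,\theta_{j+1})$, where
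$$\theta_0=0,\qquad\theta_{j+1}=(\theta_j+\delta)\wedge\inf\{t>\theta_j:\|S_t-S_{\theta_j}\|\ge\delta\}.$$

### A. Supporting lemmas

The lemmas are proved in Appendices F–I. The first collects standard estimates.

**Lemma 1.** The following hold for all full-state controllers.

- (a) $J(K)=\mathbb E\int e^{-\rho t}\Delta(S_t,X_t)\,dt$, and $dY=\mu_t\,dt+\nabla\varphi^\top\sigma\,dW$ with $|\mu|\le C$. The function $\nabla\varphi$ is bounded and uniformly continuous.
- (b) $\mathbb E\int e^{-\rho t}\mathbf 1\{|Y_t|\le h\}\,dt\le Ch$, and $\mathbb E(\int e^{-\rho t/2}d\ell_t)^2\le C$.
- (c) $\mathbb E\sum_je^{-\rho\theta_j}\le C_\delta$.
- (d) If $J(K_\varepsilon)\to0$, then $\nu_{K_\varepsilon}(F)-\nu(F)\to0$ uniformly over predictable $F$ with $|F|\le1$.

The second lemma replaces the inner plant by a switching cost. For a piecewise constant process $I$ with values $\pm1$ and jump times $t_k$, put $N(I)=\sum_ke^{-\rho t_k}\kappa(S_{t_k})$.

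**Lemma 2.** The functions $\kappa_\pm$ are uniformly continuous and lie between positive constants. For each $\eta\in(0,1)$ there are $\delta_1,y_0>0$ and maneuvers $p_\pm$ with the following properties.

(a) Let $B_\pm$ be the closed balls of radius $\delta_1$ around $x_\pm$. For any controller, define the *mode* $I_t$ as the index of the ball that $X$ visited last during $[0,t]$. Then
$$J\ge(1-\eta)\,\mathbb E\Big[\int e^{-\rho t}\big((I_tY_t)^-\wedge y_0\big)dt+\varepsilon N(I)\Big]-C_\eta\varepsilon .$$

(b) Suppose a controller runs $p_i$ whenever an adapted process $I$ jumps to $i$, and otherwise rests at $x_{I_t}$. Suppose also that maneuvers do not overlap and that each $[t_k,t_{k+1}]$ contains a zero of $Y$. Then
$$J\le\mathbb E\Big[\int_{\rm rest}e^{-\rho t}(I_tY_t)^-dt+(1+\eta)\varepsilon N(I)\Big]+C_\eta\varepsilon .$$

The third lemma is an approximate form of the classical compensation formula for excursions [14], [15, Ch. XII]. We need it uniformly over controllers, under which $S$ need not be Markov.

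**Lemma 3.** For $\eta\in(0,1)$ and $y_0\in(0,\infty]$ there is $t_0>0$ such that, for every controller, sign $i$, predictable $Z\ge0$ and predictable $D$ with values in $(0,t_0]$,
$$\mathbb E\sum_{(g,d)\in\mathcal E_i}Z_g\mathbf 1\{d-g\ge D_g\}=(1\pm\eta)\,\mathbb E\int\frac{Z_t}{\sqrt{2\pi D_t}}\,d\ell_t, \tag{7}$$
$$\mathbb E\sum_{(g,d)\in\mathcal E_i}Z_g\int_g^{d\wedge(g+D_g)}(|Y_t|\wedge y_0)\,dt=(1\pm\eta)\,\mathbb E\int Z_t\frac{v(S_t)D_t}{2}\,d\ell_t. \tag{8}$$

By ellipticity and Assumption 2(c), $Y$ changes sign with positive probability. Hence (7), with the equivalence of the laws on finite horizons, gives $\nu(1)>0$.

The last lemma assigns a delay to an arbitrary inner loop. Put
$$G_t(D)=\frac{v(S_t)D}{2}+\frac{\varepsilon\kappa(S_t)}{\sqrt{2\pi D}} .$$

**Lemma 4.** For $\eta\in(0,1)$ there is $\delta_1>0$ such that every inner-loop controller admits a positive $\mathcal G$-measurable $D$ with
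$$J(K)\ge(1-\eta)\,\nu_K(G(D))-C_\eta\varepsilon .$$
Moreover, $D\le T$ if, for every reference signal, $X$ is within $\delta_1$ of any reference that has been constant for a time $T$.

### B. Proof of Proposition 1

Since $\Delta(S_t,X_t^\star)=0$, (3) gives $\Delta(S_t,X_t)\le Ce^{-a_t/(M\varepsilon)}$, where constants may now depend on $M$. The time before the first zero of $Y$, and the times with $a_t>t_0$, contribute $O(\varepsilon)$ to $J$. For the remaining times, (7) with $Z_t=e^{-\rho t}$ and $D=a$ yields
$$J\le C\varepsilon+C\int_0^{t_0}e^{-a/(M\varepsilon)}a^{-1/2}\,da\le C\sqrt\varepsilon .$$
Conversely, apply Lemma 4 with $\eta=1/2$. By (3) we have $D\le C\varepsilon$, so $J\ge c\sqrt\varepsilon\,\nu_K(1)-C\varepsilon$. Lemma 1(d) gives $\nu_K(1)\to\nu(1)>0$. ∎

### C. Proof of Theorem 1

Let $m_\varepsilon=\min(T_\varepsilon,\varepsilon^{2/3})$. Then $\Phi_\varepsilon(T_\varepsilon)$ is of order $\varepsilon/\sqrt{m_\varepsilon}$. It tends to zero, and $\varepsilon=o(\Phi_\varepsilon(T_\varepsilon))$.

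Suppose $D$ is $\mathcal G$-measurable with values in $[cm_\varepsilon,C\varepsilon^{2/3}]$. Then $G(D)=O(\Phi_\varepsilon(T_\varepsilon))$ uniformly. If also $J(K_\varepsilon)\to0$, Lemma 1(d) and conditioning on $\mathcal G$ give
$$\nu_{K_\varepsilon}(G(D))=\nu\Big(\frac{\hat vD}2+\frac{\varepsilon\hat\kappa}{\sqrt{2\pi D}}\Big)+o(\Phi_\varepsilon(T_\varepsilon)). \tag{9}$$

*Lower bound.* We may restrict attention to those $\varepsilon$ for which $J(K_\varepsilon)\le\Phi_\varepsilon(T_\varepsilon)$. Fix $\eta$ and take $D$ from Lemma 4. For small $\varepsilon$ we have $D\le T_\varepsilon$.

When $S_t\in\Sigma$, the function $G_t$ decreases and then increases. Its minimizer lies in $[c\varepsilon^{2/3},C\varepsilon^{2/3}]$, with $c\le1$. Projecting $D$ onto $[cm_\varepsilon,C\varepsilon^{2/3}]$ therefore does not increase $G(D)$ and preserves $D\le T_\varepsilon$. Now (9) gives $J\ge(1-\eta-o(1))\Phi_\varepsilon(T_\varepsilon)$, and $\eta$ is arbitrary.

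*Upper bound.* We first check that the reference reveals the excursions. The process $Y$ has bounded drift and volatility at least $c$ near zero. By the law of the iterated logarithm, it takes both signs immediately after the first zero that follows any rational time. Almost surely, then, $Y$ has no zero inside an interval on which $\Gamma$ is affine. Apart from the initial interval, the maximal intervals of constant reference are exactly the excursions.

Fix $\eta$, take $p_\pm$ from Lemma 2, and let $\tau_p$ bound their durations. Use the timer with
$$D=\min(D^\star,\ T_\varepsilon-\varepsilon\tau_p),$$
and let $I$ be the index of its target. This timer has settling time $T_\varepsilon$. Its switches occur in distinct excursions and are at least $cm_\varepsilon$ apart, which exceeds $\varepsilon\tau_p$ for small $\varepsilon$. Hence Lemma 2(b) applies.

A mismatch $I_tY_t<0$ occurs only on $(g,d\wedge(g+D_g))$, for excursions of sign $-I_g$. Such an excursion causes a switch exactly when $d-g\ge D_g$. Take cells so small that $\kappa$ varies by a factor of at most $1+\eta$ on each. Then $\kappa(S_{g+D_g})\le(1+\eta)\kappa(S_g)$ for all switches, with at most one exception per cell. By Lemma 1(c), the exceptions cost at most $C_\eta\varepsilon$.

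Apply (8) with $y_0=\infty$ and $Z_t=e^{-\rho t}\mathbf 1\{I_t=-i\}$, and apply (7) with $Z_t\kappa(S_t)$. Summing over $i$ gives
$$J\le(1+C\eta)\,\nu_K(G(D))+C_\eta\varepsilon . \tag{10}$$
In particular $J\to0$, so (9) gives $J\le(1+C\eta+o(1))\Phi_\varepsilon(T_\varepsilon)$. Let $\eta\to0$ sufficiently slowly with $\varepsilon$.

For $T_\varepsilon=\infty$, the minimum in (4) equals $\frac32\hat vD^\star$, which gives (5). ∎

### D. Proof of Proposition 2

Fix a small $\eta$ and let $h=\varepsilon^{1/3}$. By mollification, choose $\tilde\kappa,w\in C_b^2$, bounded away from zero, such that
$$\tilde\kappa=(1\pm\eta)\kappa\ \text{ everywhere},\qquad w^3=(1\pm\eta)\tfrac32\kappa v^2\ \text{ on }\{|\varphi|\le\delta_0/2\}.$$
The process $Q=Y/w(S)$ has bounded drift, and its local time at zero is $\int dL/w(S)$. On $\{|Q|\le h\}$ its squared volatility is $v^2/w^2+O(h)$.

Let $\psi(z)=(3z-z^3)/2$ on $[0,1]$, with $\psi=0$ to the left and $\psi=1$ to the right. For a process $I$ as in Lemma 2, define
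$$z_t=-I_tQ_t/h,\qquad \Psi_t=\varepsilon\tilde\kappa(S_t)\psi(z_t).$$
Apply the Itô–Tanaka formula to $e^{-\rho t}\Psi_t$ between switches. For small $\varepsilon$, the finite-variation terms are as follows.

- The kink of $\psi$ at zero contributes $\frac34h^2(\tilde\kappa/w)\,dL=(1\pm C\eta)h^2(9\kappa^2v/32)^{1/3}d\ell$.
- The second derivative contributes $-(1\pm C\eta)|Y|\mathbf 1\{0<z<1\}\,dt$.
- All other terms are $O(\varepsilon)+O(\varepsilon/h)\mathbf 1\{|Q|\le h\}$. By Lemma 1(b), they total $O(\varepsilon)$.

Taking expectations gives
$$\begin{aligned}&(1\pm C\eta)\,\mathbb E\int e^{-\rho t}|Y_t|\mathbf 1\{0<z_t<1\}\,dt+\mathbb E\sum_ke^{-\rho t_k}(\Psi_{t_k-}-\Psi_{t_k})\\&\qquad=(1\pm C\eta)\,h^2\,\nu_K\big((9\kappa^2v/32)^{1/3}\big)+O_\eta(\varepsilon).\end{aligned} \tag{11}$$

For any controller, $\Psi_{t_k-}-\Psi_{t_k}\le\varepsilon\tilde\kappa(S_{t_k})$. Also $|Y|\mathbf 1\{0<z<1\}\le(IY)^-\wedge y_0$ for small $\varepsilon$. By Lemma 2(a), $J$ is at least the right side of (11), up to a factor $1-C\eta$.

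Now consider the hysteresis rule that starts a maneuver as soon as none is running and $z\ge1$. Each switch lowers $\Psi$ by exactly $\varepsilon\tilde\kappa$, and $z<1$ at rest. The sign of $Y$ alternates between switches, so Lemma 2(b) gives the matching upper bound. In particular, the optimal loss tends to zero. Lemma 1(d) then replaces $\nu_K$ by $\nu$ in both bounds, and we let $\eta\to0$. ∎

### E. Proof of Theorem 2

Dividing (5) by (6) gives
$$\Pi=\Big(\frac6\pi\Big)^{1/3}\frac{\nu(\hat\kappa^{2/3}\hat v^{1/3})}{\nu(\kappa^{2/3}v^{1/3})}.$$
The weighted arithmetic–geometric mean inequality gives
$$\kappa^{2/3}v^{1/3}\le\hat\kappa^{2/3}\hat v^{1/3}\Big(\frac{2\kappa}{3\hat\kappa}+\frac{v}{3\hat v}\Big).$$
The bracket has conditional mean one, so $\Pi\ge(6/\pi)^{1/3}$. Equality holds exactly when $\kappa/v=\hat\kappa/\hat v$ almost everywhere. This is equivalent to $\kappa/v$ being $\mathcal G$-measurable up to a $\nu$-null set. Part (a) follows.

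For (b), note that (9) and (10) also hold for the constant delay $\big(\varepsilon\nu(\kappa)/(\sqrt{2\pi}\,\nu(v))\big)^{2/3}$. Its limiting ratio is at most
$$(6/\pi)^{1/3}\,\langle z\rangle^{1/3}/\langle z^{1/3}\rangle .$$
Here $z\in[1,8]$ is a constant multiple of $v/\kappa$, and $\langle F\rangle=\nu(\kappa F)/\nu(\kappa)$. By concavity, $z^{1/3}\ge(z+6)/7$. The quotient is therefore at most $\max_{u>0}7u^{1/3}/(u+6)=7\cdot3^{1/3}/9$. Multiplying by $(6/\pi)^{1/3}$ gives less than $1.4$. ∎

### F. Proof of Lemma 1

(a) Subtracting a mollification of $r(\cdot,x_+)/\rho$ from $V$ reduces (2) to an equation with bounded reward. For that equation the value is a bounded classical solution [16, Ch. 3]. Interior $W^{2,p}$ and Schauder estimates on unit balls [17, Chs. 6, 9] bound $\nabla V$, $\nabla^2V$ and a Hölder seminorm of $\nabla^2V$. Itô's formula for $e^{-\rho t}V(S_t)$ gives the identity for $J$.

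By (2), $\operatorname{tr}(\sigma\sigma^\top\nabla^2V)$ is Lipschitz. Hence $V\in W^{3,p}_{\rm loc}$ for all finite $p$ [17, Thm. 9.19]. Differentiating (2) shows that $\operatorname{tr}(\sigma\sigma^\top\nabla^2\partial_kV)$ is bounded. Thus $\varphi\in W^{2,p}_{\rm loc}$, and $\operatorname{tr}(\sigma\sigma^\top\nabla^2\varphi)$ is bounded. Itô's formula holds for such functions along nondegenerate diffusions with bounded coefficients [18, Sec. 2.10]. This gives the decomposition of $Y$.

(b) For small $h$, apply Itô's formula to $e^{-\rho t}\chi(Y_t)$, where $\chi''=\mathbf 1_{[-h,h]}$ and $\chi(0)=\chi'(0)=0$. Since $Y$ is bounded, $\chi(Y)$ and $\chi'(Y)$ are $O(h)$, which gives the first bound. The second follows from Tanaka's formula for $e^{-\rho t/2}|Y_t|$.

(c) The coefficients of $S$ are bounded. Each cell therefore has length at least $c_\delta$ with conditional probability at least $1/2$, and $\mathbb Ee^{-\rho\theta_j}$ decays geometrically.

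(d) Fix $h,\delta>0$. By Assumption 2(a) and Lipschitz continuity, $\Delta\ge c_{h,\delta}$ whenever $|Y|\ge h$ and $\|X-X^\star\|\ge\delta$. With (a) and (b), for every horizon $T$,
$$\mathbb E\int_0^T\|X_t-X_t^\star\|^2dt\le\delta^2T+C_T\,(h+J/c_{h,\delta}).$$
So the left side tends to zero with $J$. By Girsanov's theorem it bounds, up to a constant, the relative entropy of $\mathbb P_K$ with respect to $\mathbb P_R$ on $[0,T]$. Pinsker's inequality gives convergence in total variation on $[0,T]$. The second moment bound in (b), which also holds under $\mathbb P_R$, supplies uniform integrability and controls the tail after $T$. ∎

### G. Proof of Lemma 2

Since $f$ is bounded, every maneuver spends time at least $c$ outside fixed small neighborhoods of $x_\pm$. Hence $\kappa_\pm\ge c$ by Assumption 2(a). Since maneuvers exist and $\Delta$ is bounded, $\kappa_\pm\le C$.

(a) Let $\eta'$ be small compared with $\eta$. By Assumption 3(a), we can choose $\delta_1\le\delta_0$ so that the balls are disjoint and every trajectory $p$ in $\mathcal X$ from $B_{-i}$ to $B_i$ satisfies
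$$\int\Delta(s,p(\tau))\,d\tau\ge(1-\eta')\kappa_i(s)\qquad\text{for all }s. \tag{12}$$
Indeed, $p$ extends to a maneuver in arbitrarily little extra time when $\delta_1$ is small. We also require $\operatorname{Lip}(\Delta)\delta_1\le\delta_0/2$.

Let $m_1>0$ bound $\Delta$ from below outside the balls, and set $y_0=\min(\delta_0/2,\eta'm_1)$. Then
$$\Delta(S_t,X_t)\ge\big((I_tY_t)^-\wedge y_0\big)+(1-\eta')\Delta(S_t,X_t)\mathbf 1\{X_t\notin B_+\cup B_-\}. \tag{13}$$
Outside the balls this holds because $\eta'\Delta\ge y_0$. Inside $B_{I_t}$ it follows from Assumption 2(b) if $|Y_t|\le\delta_0$, and from the Lipschitz bound otherwise.

Choose $\delta$ with $2\delta\operatorname{Lip}(\Delta)\le\eta'm_1$ and $e^{-\rho\delta}\ge1-\eta'$. If $\|s-s'\|\le2\delta$, then $\Delta(s',x)\ge(1-\eta')\Delta(s,x)$ outside the balls. With (12), this gives $\kappa_i(s')\ge(1-\eta')^2\kappa_i(s)$ and proves uniform continuity.

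Each switch to $i$ ends a passage from $B_{-i}$ to $B_i$ outside the balls, and these passages are disjoint. In cell $j$ of size $\delta$, every switch except possibly the first has its whole passage in the cell. The discounted integral of $\Delta$ over that passage is at least
$$(1-\eta')^3\,\varepsilon\,e^{-\rho\theta_j}\kappa_i(S_{\theta_j}).$$
Directions alternate. Replacing $\kappa_i$ by $\kappa$ and restoring the first switch therefore changes the total for the cell by at most $C\varepsilon e^{-\rho\theta_j}$. Also $\kappa(S_{\theta_j})\ge(1-\eta')^2\kappa(S_{t_k})$ within the cell. Summing over cells and using (13) and Lemma 1(a),(c) proves (a).

(b) Take $p_\pm$ from Assumption 3(b) with tolerance $\eta'$. Then take $\delta$ small relative to $\eta'$ and to the reciprocal of their durations. At rest, $\Delta=(IY)^-$.

A cell with two or more switches contains a visit to some $s\in\Sigma$. Every maneuver to $x_i$ started in that cell, except possibly the last, lies in the cell. It costs at most $\varepsilon e^{-\rho\theta_j}(\kappa_i(s)+2\eta')$. Pair consecutive maneuvers and compare $\kappa(s)$ with $\kappa(S_{t_k})$ as in (a). At most two maneuvers per cell are left over, and each costs at most $C_\eta\varepsilon e^{-\rho\theta_j}$. Lemma 1(c) completes the proof. ∎

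### H. Proof of Lemma 3

By symmetry, take $i=+1$. It suffices to obtain relative errors $C\eta$ for small $\eta$.

*Step 1: starting near $\Sigma$.* Suppose $S$ starts at $s$ with $\varphi(s)=y>0$, and let $\zeta$ be the first zero of $Y$. We claim that, for $t_0$ small and $0<t\le t_0$,
$$\mathbb E[(Y_t\wedge y_0)\mathbf 1\{\zeta>t\}]=(1\pm\eta)\,y\qquad\text{if }y\le t_0, \tag{14}$$
$$\mathbb P(\zeta\ge t)=(1\pm\eta)\frac{y}{v(s)}\sqrt{\frac2{\pi t}}\qquad\text{if }y\le t_0\sqrt t. \tag{15}$$
The controller enters the argument only through the bound on the drift. Both estimates therefore also hold conditionally after any stopping time.

For small $h>y$, let $\tau$ be the exit time of $Y$ from $(0,h)$. Itô's formula for $Y(h-Y)$ gives $\mathbb E\tau\le Cyh$. Consequently,
$$\mathbb EY_{t\wedge\tau}=y(1+O(h)),\qquad\mathbb P(Y_\tau=h)=\frac yh(1+O(h)),\qquad\mathbb E[\|S_\tau-s\|^2\wedge1]\le Cyh. \tag{16}$$
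The last bound uses Itô's formula for $\|S-s\|^2/(1+\|S-s\|^2)$.

For (14), fix a small $h\le y_0$ and let $y<h/2$. The variable in (14) equals $Y_{t\wedge\tau}$ unless $Y$ reaches $h$ by time $t\wedge\zeta$. To do so, $Y$ must reach $h/2$ before zero and then move by $h/2$ within time $t$. By (16) and Doob's inequality, this has probability at most $C(y/h)(t/h^2)$. Since $Y$ is bounded, choosing $h$ and then $t_0$ proves (14).

For (15), take $h=\lambda\sqrt t$ with $\lambda$ small and fixed. Markov's inequality gives
$$\mathbb P(\tau>\sqrt\lambda\,t)\le C\sqrt\lambda\,y/\sqrt t,\qquad \mathbb P(\|S_\tau-s\|>h^{1/3})\le Cyh^{1/3}.$$
Outside these two events, $\zeta\ge t$ means that $Y_\tau=h$ and that $Y$ survives a further time $\alpha t$, where $\alpha=1-\tau/t\in[1-\sqrt\lambda,1]$.

Condition on the past at $\tau$. On $[0,1]$, the process $u\mapsto t^{-1/2}Y_{\tau+tu}$ differs from $\lambda+v(s)\widetilde W_u$, for a scalar Brownian motion $\widetilde W$, by a term whose supremum tends to zero in $L^2$ as $t\to0$. The convergence is uniform, because $\mu$ is bounded and $\sigma^\top\nabla\varphi$ is bounded and uniformly continuous. By the reflection principle, the conditional survival probability is
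$$\frac{\lambda}{v(s)}\sqrt{\frac2{\pi\alpha}}\,\big(1+O(\lambda^2)\big)+o(1).$$
Multiply by $\mathbb P(Y_\tau=h)$ from (16). Choosing $\lambda$ and then $t_0<\lambda$ proves (15).

*Step 2: counting excursions that reach level $y$.* Let $Z$ be bounded and predictable, and suppose that it vanishes at time $0$ and after time $T$. Let $\xi_1$ be the first zero of $Y$. Recursively, let $\tau_k$ be the first visit to $y$ after $\xi_k$, and $\xi_{k+1}$ the next zero. Let $g_k$ be the last zero before $\tau_k$. We claim that
$$\lim_{y\downarrow0}\ y\,\mathbb E\sum_{k:\,\tau_k<\infty}Z_{g_k}=\tfrac12\,\mathbb E\int Z_t\,dL_t. \tag{17}$$

Put $\gamma_t=\sup\{u<t:Y_u\le0\}$, with $\sup\emptyset=0$. The balayage formula [15, Thm. VI.4.2] states that
$$Z_{\gamma_t}Y_t^+=\int_0^tZ_{\gamma_u}\,dY_u^+,\qquad\text{where}\quad dY^+=\mathbf 1\{Y>0\}\,dY+\tfrac12\,dL .$$
The intervals $[\xi_k,\tau_k]$ carry $dL$, and $\gamma_u=u$ for $dL$-almost every $u$. Summing the increments over these intervals gives
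$$y\sum_kZ_{g_k}=\tfrac12\int Z\,dL+\int_AZ_{\gamma_u}\,dY_u,$$
where $A$ is the set of times in these intervals with $Y_u>0$ and $\gamma_u\le T$. An unbounded last interval contributes zero on the left, because $Y$ cannot stay in $(0,y)$ forever. By Lemma 1(b) and the exit time bound of Step 1, $A$ has expected length $O(y)$. The last integral therefore has mean $O(y)$, which proves (17).

*Step 3: conclusion.* The value $Z_0$ plays no role in (7) or (8). By monotone convergence, we may assume that $Z$ is as in Step 2 and vanishes wherever $D<D_{\min}$, for some constant $D_{\min}>0$.

Take cells of size $\delta\le\eta D_{\min}$, so small that $v$ varies by a factor of at most $1+\eta$ on any cell that meets $\Sigma$. Call $k$ *good* if $g_k$ and $\tau_k$ lie in the same cell. Each cell contains $g_k$ for at most one bad $k$. By Lemma 1(c), omitting the bad indices does not change the limit (17).

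As $y\downarrow0$, every positive excursion eventually reaches $y$ within the cell where it starts. Hence the left sides of (7) and (8) are the increasing limits of the corresponding sums over good $k$, with the integral in (8) started at $\tau_k$.

Goodness, $Z_{g_k}$ and $D_{g_k}$ are known at time $\tau_k$. For good $k$ with $Z_{g_k}\neq0$, the remaining time $g_k+D_{g_k}-\tau_k$ lies in $[(1-\eta)D_{g_k},D_{g_k}]$. By (15) and (14), for small $y$ the conditional means of the two summands are
$$(1\pm C\eta)\,\frac{yZ_{g_k}}{v(S_{g_k})}\sqrt{\frac2{\pi D_{g_k}}}\qquad\text{and}\qquad(1\pm C\eta)\,yZ_{g_k}D_{g_k}.$$
Applying (17) to these weights and using $dL=v\,d\ell$ gives (7) and (8). ∎

### I. Proof of Lemma 4

It suffices to prove the bound with $C\eta$ in place of $\eta$. Take $\delta_1,y_0$ and the mode $I$ from Lemma 2(a). Take $t_0$ from Lemma 3, small enough that $e^{-\rho t_0}\ge1-\eta$.

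For an inner-loop controller, $X$ and $I$ are causal Borel functions of $\Gamma$. They are defined for every reference signal, and $I$ is right-continuous and piecewise constant. Consider the signal that follows the actual reference until time $t$ and then opposes the current mode forever. Define
$$\Gamma^t_u=\Gamma_{u\wedge t}-I_t\,(u-t)^+,\qquad D_t=t_0\wedge\inf\{a>0:\ I_{t+a}(\Gamma^t)\ne I_t\}.$$
By right-continuity, $D_t>0$ and the infimum can be taken over rational $a$. Thus $D$ is $\mathcal G$-measurable, and in particular predictable. The last assertion of the lemma follows directly from this definition.

Let $(g,d)$ be an excursion of sign $-I_g$. The actual signal coincides with $\Gamma^g$ on $[0,d]$. This has two consequences.

- On $(g,d\wedge(g+D_g))$ we have $(I_tY_t)^-=|Y_t|$.
- If $d-g\ge D_g$ and $D_g<t_0$, the mode switches at time $g+D_g$. Distinct excursions give distinct switches.

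Take cells of size $\delta<t_0$ on which $\kappa$ varies by a factor of at most $1+\eta$. Consider the excursions above with $d-g\ge D_g$. At most one of those starting in a given cell has $g+D_g$ outside that cell. Each of the others has $D_g<t_0$ and adds at least $(1-C\eta)e^{-\rho g}\kappa(S_g)$ to $N(I)$. Lemmas 2(a) and 1(c) therefore give
$$J\ge(1-C\eta)\,\mathbb E\sum_{i=\pm1}\ \sum_{(g,d)\in\mathcal E_i}Z^i_g\Big[\int_g^{d\wedge(g+D_g)}(|Y_t|\wedge y_0)\,dt+\varepsilon\kappa(S_g)\mathbf 1\{d-g\ge D_g\}\Big]-C_\eta\varepsilon,$$
where $Z^i_t=e^{-\rho t}\mathbf 1\{I_t=-i\}$. Apply Lemma 3 to both terms. Since $Z^{+1}_t+Z^{-1}_t=e^{-\rho t}$, the mode drops out and the claimed bound follows. ∎
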